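# Avalanches in Linear Models: A Lower Bound for Iterative Magnitude Pruning on Nearly Orthonormal Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative magnitude pruning (IMP) in linear models with standardised, asymptotically orthonormal features and independent Gaussian noise of variance $\sigma^2$. For every $\eta>0$ we construct designs with $p$ features whose covariance is within $p^{-c(\eta)}$ of the identity in operator norm, yet on which IMP loses a 2-sparse signal of size $\gamma$ from $p^{1-\eta}\sigma^2/\gamma^2$ samples. Pruning once needs only $O(\sigma^2\gamma^{-2}\log p)$ samples. This disproves the logarithmic guarantee of Elesedy, Kanade and Teh and shows that the correct exponent of $p$ is one.

## 1 Introduction

Lottery tickets are found by training a model, deleting its smallest weights and training again [2]. Elesedy, Kanade and Teh [1] analysed this procedure in linear models, deleting one weight per iteration. When the features are linearly independent and gradient flow runs to convergence, their algorithm is as follows.

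> **Algorithm 1 (IMP).** Start with all $p$ features. Repeat $q$ times: fit least squares on the surviving features and prune the one whose weight has smallest magnitude. Return the least squares fit on the survivors.

Theorem 5 of [1] asserts that, with probability $1-\delta$, IMP keeps every coefficient of size at least $\gamma$ once
$$n\ge \frac{8\sigma^2}{\gamma^2\lambda_{\min}}\log(2p/\delta),$$
where $\lambda_{\min}$ is the smallest non-zero eigenvalue of the feature covariance. The proof applies a concentration bound for a fixed matrix to the surviving features, but these are chosen by the noise. The argument is valid for one-shot pruning, which keeps the largest weights of the first fit.

One might expect this gap to be harmless for Gaussian noise and almost orthonormal features. Magnitudes do not see signs, so the effects of successive prunings should cancel, and each refit changes the weights very little. We show that the cancellation can fail. A single pruning can start an avalanche of prunings of the same sign, which drives a true coefficient through zero.

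### 1.1 Related Work

Couvreur and Bresler [3] showed that backward elimination recovers the support under small enough noise. Ament and Gomes [4] gave an explicit condition on the Euclidean norm of the noise, which also covers Algorithm 1. For Gaussian noise and well-conditioned features it amounts to a sample size of order $p\sigma^2/\gamma^2$.

The closest lower bounds come from post-selection inference. Berk et al. [5] showed that the worst submodel can bias a coefficient by order $\sqrt p$ standard errors. Bachoc, Blanchard and Neuvial [6] gave upper and lower bounds for nearly orthonormal designs. These lower bounds let an adversary select the submodel, so they do not apply to IMP. Chen, Li, Tian and Zhu [7] proved lower bounds for variable selection when the noise may be chosen after seeing the design. Here the selection rule is fixed and the noise is independent.

On the design of Example 2 below, IMP is closely related to the Forward Search, for which Johansen and Nielsen [8] established Gaussian limits. We borrow the language of fields and avalanches from work on hysteresis in disordered magnets [9], but use none of its results.

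### 1.2 Setup and Notation

We observe $y=\Phi s+\xi$, where $\Phi\in\mathbb R^{n\times p}$ is deterministic and $\Sigma=\frac1n\Phi^\top\Phi$ is invertible. The $\xi_i$ are independent, centred and sub-Gaussian with variance proxy $\sigma^2$. Let $\gamma$ be the smallest non-zero $|s_j|$. Coordinates outside the support of $s$ are *null*. We take $q$ to be the number of null coordinates, and say that IMP *fails* if it prunes any other coordinate.

Put $\nu=\gamma\sqrt n/\sigma$, so that $\nu^2$ is the sample size in units of $\sigma^2/\gamma^2$. We write $\|\cdot\|$ for the Euclidean and operator norms.

## 2 Warm Up: Skewed Noise

The following bound is essentially that of [6].

**Proposition 1.** There is an absolute constant $C$ such that, if $\|\Sigma-I\|\le\varepsilon\le\frac12$ and $\nu^2\ge C(\log(2p/\delta)+\varepsilon^2p)$, then IMP fails with probability at most $\delta$.

*Proof.* Put $z=\Phi^\top\xi/n$. While the surviving set $V$ contains the support, the error $e$ of the fit solves $\Sigma_{VV}e=z_V$. Hence $\|e\|_\infty\le\|z\|_\infty+2\varepsilon\|z\|$. By standard sub-Gaussian bounds, this is below $\gamma/2$ with probability $1-\delta$. In that case every pruned coordinate is null. ∎

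For skewed noise, the design used in [5, 6] shows that the term $\varepsilon^2p$ is needed.

**Example 2.** Let $\varepsilon\le\frac14$ and $a=\varepsilon/\sqrt{p-1}$. Take the columns of $\Phi/\sqrt n$ to be the basis vectors $e_1,\dots,e_{p-1}$ and $a\sum_{j<p}e_j+\sqrt{1-\varepsilon^2}\,e_p$. Let $s=\gamma e_p$ and $\sigma=1$, and let $\xi_i$ equal $1$ with probability $\frac13$ and $-\frac12$ otherwise.

After a null set $B$ is pruned, the weights multiplied by $\sqrt n$ are $\nu+r$ for the signal and $\xi_j-ar$ for the other survivors, where
$$r=\frac{\sqrt{1-\varepsilon^2}\,\xi_p+a\sum_{j\in B}\xi_j}{1-\varepsilon^2+a^2|B|}.$$
For large $p$ we have $|ar|<\frac18$, so the null coordinates with $\xi_j=-\frac12$ go first. With probability $1-o(1)$ there are at least $p/2$ of them. If $2\le\nu\le\varepsilon\sqrt p/4-1$, the signal weight therefore passes through zero in steps of size $O(a)$. All null magnitudes exceed $\frac38$, so IMP fails.

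In this example the magnitude of the noise reveals its sign. With Gaussian noise, the algorithm has to break the symmetry itself.

## 3 Failure of Support Recovery with Gaussian Noise

**Theorem 3.** Fix $\eta\in(0,1)$ and put $c=10^{-7}\eta^2$. Let $p$ be sufficiently large, let $n\ge p$, and suppose that
$$\log p\le n\gamma^2/\sigma^2\le p^{1-\eta}.$$
There is a deterministic $\Phi\in\mathbb R^{n\times p}$ such that

1. $\Sigma_{jj}=1$ for all $j$, and $\|\Sigma-I\|\le p^{-c}$;
2. for $s=(\gamma,-\gamma,0,\dots,0)$ and $\xi\sim\mathcal N(0,\sigma^2I)$, IMP fails with probability $1-o(1)$ as $p\to\infty$.

Since $\Sigma$ is invertible, the orthogonal nullspace property required in [1] holds. Theorem 3 is thus a counterexample to [1, Theorem 5]. By Proposition 1, the exponent $1-\eta$ cannot be raised to one.

### 3.1 The Design

Set $L=\lceil820/\eta\rceil$, $N=\lfloor(p/3)^{1/(2L+1600)}\rfloor$ and
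$$\alpha=N^{-1/(2L+2)},\quad \rho=N^{-17},\quad d=N^{40},\quad Q=d^{10},\quad D=d^{40},\quad S=8L+3200.$$
Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le C(\log N)^CY$, with $C$ depending only on $L$.

Fix an array $A\in\{3,-1\}^{Q\times d}$ with the following property. On any $S+2$ columns, the empirical law of the rows is within $d^{-4}$, in total variation, of independent entries that equal $3$ with probability $\frac14$. A random array has this property with high probability, by Hoeffding's inequality and a union bound. Writing $\langle\cdot\rangle$ for the average over rows $a$, we have
$$\langle A_{ak}\rangle=O(d^{-4}),\qquad \langle A_{ak}A_{ak'}\rangle=3\cdot\mathbf 1\{k=k'\}+O(d^{-4}),\qquad \|A\|\le2\sqrt Q.\tag{1}$$

Arrange null coordinates in layers $\ell=0,\dots,L$, where layer $\ell$ consists of $G_\ell=N^{2\ell}$ *cells*. Each cell has $D$ *relays*, divided equally into $Q$ *types*. For $\ell\ge1$ each cell also has $d$ *pairs*, each consisting of a *sensor* and a *driver*. The cell in layer 0 has a single driver, the *seed*, which we regard as a pair with one member. Together with the two signal coordinates this uses at most $p$ coordinates. The remainder are padding.

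Put $\theta_1=1/N$, $\theta_\ell=1$ for $\ell\ge2$, and $\zeta=\nu N^{75/4-L}$. The choice of $L$ gives $\nu\le N^{L-19}$, so $\zeta\le\alpha$. Let $E$ be the symmetric matrix whose only non-zero entries are these.

| Coordinates | Entry | Norm of this part is at most |
|---|---|---|
| a sensor and its driver | $\alpha$ | $\alpha$ |
| driver $k$ and a relay of type $a$ in its cell | $\rho A_{ak}/\sqrt D$ | $2\rho$ |
| a relay in layer $\ell-1$ and a pair member in layer $\ell$ | $\theta_\ell/(\rho dG_{\ell-1}\sqrt D)$ | $\sqrt2N^{-2}$ |
| a relay in layer $L$ and a signal coordinate | $\zeta/\sqrt{G_LD}$ | $\sqrt2\zeta$ |

Define $K=I+E$, $\omega_j=((K^{-1})_{jj})^{1/2}$, $\Omega=\operatorname{diag}(\omega)$ and
$$\Sigma=\Omega^{-1}K^{-1}\Omega^{-1}.$$
Take any $\Phi$ with $\Phi^\top\Phi=n\Sigma$. The identity $K^{-1}=I-E+EK^{-1}E$ gives
$$1\le\omega_j\le1+O(\alpha^2),\qquad \omega_j=1+O(N^6/D)\ \text{ for relays}.\tag{2}$$
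By symmetry, $\omega_j$ is constant on each type in a cell. The matrix $\Sigma$ has unit diagonal and $\|\Sigma-I\|=O(\alpha)\le p^{-c}$, which is part 1 of the theorem.

### 3.2 The Null Process

The first fit is $s+(\sigma/\sqrt n)\Omega Z$ with $Z\sim\mathcal N(0,K)$. For a pruned null set $B$, let $x$ equal $K_{BB}^{-1}Z_B$ on $B$ and zero elsewhere. Call $h=Ex$ the *field* and $v=Z-h$ the *value*. Then $x_j=v_j$ on $B$, and the formula for least squares subject to $w_B=0$ gives
$$w_j=s_j+(\sigma/\sqrt n)\,\omega_jv_j\qquad(j\notin B).\tag{3}$$

Until it fails, IMP therefore follows the *null process*. At step $i=0,1,\dots$, this process prunes the surviving null coordinate of least *magnitude* $\omega_j|v_j|$. Call that magnitude $m_i$. Ties have probability zero. Quantities at step $i$ are evaluated before its pruning.

Within a cell, write $x_k$ for the entry of $x$ at driver $k$, and put
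$$X_a=\frac Q{\sqrt D}\sum_{j\text{ of type }a}x_j,\qquad O=\langle X_a\rangle,\qquad J_k=\rho\langle A_{ak}X_a\rangle.$$
Let $\bar O_\ell$ be the average of the *output* $O$ over the cells of layer $\ell$. Let $Y_\ell$ be the sum of $x$ over the pair members of that layer, divided by $dG_\ell$. Set
$$f_\ell=\frac{\theta_\ell\bar O_{\ell-1}}{\rho d},\qquad g_{\ell-1}=\frac{\theta_\ell N^2Y_\ell}{\rho},\qquad f_0=g_L=0.$$
The fields in layer $\ell$ are then
$$\begin{aligned}
&\text{sensor of pair }k:&&f_\ell+\alpha x_k,\\
&\text{driver }k:&&f_\ell+J_k+\alpha x_{\text{sensor}},\\
&\text{relay of type }a:&&F_a/\sqrt D,\quad\text{where } F_a=g_\ell+\rho\textstyle\sum_kA_{ak}x_k.
\end{aligned}\tag{4}$$

The mechanism is as follows. Pruning a positive driver moves a quarter of its relays down by three units and the rest up by one unit. If all relays pushed below the current pruning threshold were removed, their contributions to the output would cancel. But IMP removes the smallest first, and those pushed furthest below the threshold are all positive.

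For a while, the cell therefore has output of order $\rho$, whichever driver was pruned. A linear map of norm $\rho$ could give only $\rho/\sqrt d$ per driver on average. This gain lets the avalanche cross a weak link into a wider layer before any cancellation occurs. The sensors are needed because drivers fluctuate with their relays, whereas a sensor with a surviving driver feels only $f_\ell$.

The appendices prove the following precise statement.

**Lemma 4 (Avalanche).** With probability $1-o(1)$ there are steps $i_0<i_1<p-2$ such that
$$|\bar O_L(i_0)|\lesssim N^{-19},\qquad |\bar O_L(i_1)|\gtrsim N^{-37/2}.$$
Moreover, $m_i\gtrsim1$ for $i_0\le i\le i_1$, and $m_i\lesssim1$ for $i<i_1$.

*Proof of Theorem 3.* It remains to prove part 2. Both signal coordinates have field $h_*=\nu N^{75/4}\bar O_L$. By Lemma 4, $h_*(i_0)=o(\nu)$ and $|h_*(i_1)|/\nu\to\infty$. With probability $1-o(1)$ we also have $|Z_1|,|Z_2|\le\nu/2$. By (3), one of the two signal weights changes sign between $i_0$ and $i_1$.

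Pruning $j$ changes $x$ by $v_jK_{B'B'}^{-1}e_j$, where $B'=B\cup\{j\}$. Each step thus changes $h_*$ by $\tilde O(\alpha)$. So at some step $i\in[i_0,i_1]$ that signal weight, in units of $\sigma/\sqrt n$, has magnitude $\tilde O(\alpha)<m_i$. IMP fails at this step if it has not failed earlier. ∎

## 4 Discussion

On these designs one-shot pruning succeeds with $\nu^2=O(\log p)$, by [1, Lemma 6]. So does the alignment heuristic of [1], which ranks features by $|(\Phi^\top y)_j|$, because $\|(\Sigma-I)s\|=o(\gamma)$. The loss of a factor $p^{1-o(1)}$ is caused entirely by iterating.

The result concerns the worst case and requires very large $p$. We have not optimised the exponents. Proposition 1 shows that $c$ cannot exceed $\eta/2$, while we obtain $c$ of order $\eta^2$. The construction also relies on pruning one weight at a time. Further work might decide whether pruning a fixed proportion, as in [2], is safe on all nearly orthonormal designs under Gaussian noise.

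## Appendix A: Gaussian Concentration

Set
$$R=\sqrt{\log\log N},\qquad \tau=4d/\sqrt D,\qquad b=N^{-2}/d=N^{-42}.$$
Let $\varphi$ be the standard normal density and $P(t)=\int_{-t}^t\varphi$. Note that $\varphi\gtrsim1$ on $[-3R,3R]$.

The *level* at step $i$ is $t_i=\max_{i'<i}m_{i'}$, with $t_0=0$. A *grid level* is a multiple $u$ of $\tau$ in $[0,2R]$; negative multiples are read as $0$. Let $i(u)$ be the first step with $m_i>u$. A pair member is *$z$-exposed at $u$* if it survives to step $i(u)$ and then has magnitude at most $u+z$.

In each cell define
$$W_a(t)=\frac Q{\sqrt D}\sum_{j\text{ of type }a}Z_j\mathbf 1\{|Z_j|\le t\},\qquad W^0=\langle W_a\rangle,\qquad W^k=\langle A_{ak}W_a\rangle.$$
Let $\bar W_\ell$ be the average of $W^0$ over layer $\ell$.

**Lemma 5.** With probability $1-o(1)$, the following all hold.

**(a)** $\|Z\|_\infty\lesssim1$ and $1/\log N\le|Z_{\rm seed}|\le R$.

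**(b)** For each cell, type and interval $V\subset[-3R,3R]$, the number and the sum of the corresponding $Z_j$ in $V$ are within $\tilde O(1+\sqrt{|V|D/Q})$ of their expectations.

**(c)** On $[0,3R]$, every $W^0$ and $W^k$ has increments $\tilde O(\sqrt{|t-t'|}+D^{-1/2})$, and $|\bar W_L|\lesssim N^{-L}$.

**(d)** Let $\ell\ge1$, $1/(2\log N)\le t\le2R$, $|f|\le1$ and $z\le1$, with $dG_\ell\alpha z\ge N^{1/4}$. Then $\gtrsim dG_\ell\alpha z$ pairs in layer $\ell$ satisfy
$$Z_{\rm sensor}-t/\omega_{\rm sensor}-f\in[z/4,z/2],\qquad Z_{\rm driver}-t\in[\alpha t/4,\alpha t/2].\tag{5}$$
The same holds for $-Z$.

**(e)** For each $\ell\ge1$, grid level $u$ and $z\ge b$, layer $\ell$ has $\tilde O(dG_\ell z)$ members that are $z$-exposed at $u$. It has $\tilde O(1+G_\ell d^2z^2)$ cells containing two such members. For $z=N^{-1/2}/d$, no cell contains more than $S/2$.

*Proof.* Part (a) is standard. Within a layer the relays are independent standard normals, and the pairs are independent bivariate normals with density $\gtrsim1$ on $[-3R,3R]^2$.

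Parts (b) and (c) follow from Bernstein's inequality and a union bound over a net of mesh $1/p$, since each mesh interval contains $\tilde O(1)$ relays of a layer. For (d), shrink both intervals by half and apply Chernoff's bound on a polynomially fine net of $(t,f,z)$.

For (e) we use a leave-out argument. Fix $r$ pair members. If they all survive to $i(u)$, the pruned set at that step equals the one obtained by running the process without them until all magnitudes exceed $u$. Their fields at that step are therefore functions of the other coordinates. Exposure confines each of the $r$ variables to a set of measure at most $2z$ determined by those coordinates. Their conditional density is at most 1, because $K\succeq I/2$. So all $r$ are exposed with probability at most $(2z)^r$.

If $X$ counts $M$ events, any $r$ of which hold together with probability at most $\beta^r$, then $\mathbb E2^X\le e^{M\beta}$. Hence $X\le2M\beta+\log^2N$ except with probability $2^{-\log^2N}$. Apply this to members with $\beta=2z$, and to cells with $\beta=(4dz)^2$. Then take a union bound over grid levels and dyadic $z$.

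For the last assertion, each cell and level has failure probability at most $(4N^{-1/2})^{S/2}=O(N^{-2L-800})$, and there are $\tilde O(N^{2L+760})$ choices. ∎

From now on we work on this event, and all arguments are deterministic.

## Appendix B: Control of the Fields

A *window* is an interval of steps $I=[i(u),i]$, where $u$ is a grid level. Its *length* is $|I|=\max(\tau,t_i-u)$, and it is *short* if $|I|\le4\tau$. Its *predecessor* is the short window $[i(u-4\tau),i(u)]$. Let $I(i)$ be the short window ending at $i$ with $u=\tau(\lfloor t_i/\tau\rfloor-1)$.

A pair is *active* in a window if its set of pruned members differs at the two ends. We write $\operatorname{osc}$ for oscillation over a window and $\Delta$ for a change between two of its steps. Let $i_0$ be the step at which the seed is pruned.

**Lemma 6.** The following hold for all steps with $t_i\le2R$.

**(i)** $|f_\ell|,|J_k|\le\alpha^2$ and $|F_a|\le d$. Every null coordinate has field $\tilde O(\alpha)$.

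**(ii)** In a short window, each cell has at most $S$ active pairs, and
$$\operatorname{osc}g_\ell\lesssim N^{-4}\rho,\qquad \operatorname{osc}\Big(F_a-\rho\sum_{k\text{ active}}A_{ak}x_k\Big)\lesssim N^{-1/2}\rho.$$

**(iii)** Let pair $k$ in a layer $\ell\ge1$ be active in a short window $[i(u),i]$. Put $z=b$ if $i\le i_0$, and $z=Nb$ otherwise. One of two cases holds.

- (A) The pair is inactive in the predecessor. Up to its first pruning in the window, $J_k$ moves by $\tilde O(b)$ and its values move by $\tilde O(z)$. The member then pruned is $\tilde O(z)$-exposed at $u$.
- (B) The pair is active in the predecessor, and case (A) applies to that window.

**(iv)** We have $t_{i_0+1}=(1+o(1))|Z_{\rm seed}|$ and $|\bar O_L(i_0)|\lesssim N^{-19}$. For all $i\le i_0$,
$$|f_\ell(i)-f_\ell(i_0)|\le\tfrac14(t_{i_0+1}-m_i)+\tilde O(b).$$

*Proof.* We use induction on the step, with the following hypothesis, which is trivial at step 0.

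> (H) $|f_\ell|,|J_k|\le\alpha^2$. In every short window, $\operatorname{osc}f_\ell\le N^{-1/2}/d$ and each cell has at most $S$ active pairs.

**Step 1: one pruning.** Write $K=K^0+E'$, where $K^0$ contains the diagonal and the sensor–driver entries. The null columns of $E'$ have norm $O(\rho)$. Apply the resolvent identity to the increment $v_jK_{B'B'}^{-1}e_j$ of $x$. It is the sum of a vector of norm $\tilde O(1)$, supported on $j$ and its partner if it has one, and a vector of norm $\tilde O(\rho)$.

The coefficient vector of $f_\ell$ is supported on relays, has norm at most $N^{-24}$, and has entries at most $D^{-1/2}$. Thus one pruning changes $f_\ell$ by $\tilde O(N^{-1}/d)$. It changes $J_k$ by $\tilde O(\rho)$.

Consequently, if (H) holds before step $i^*$, it holds through $i^*$ with the field bounds doubled and $S$ replaced by $S+1$. We assume this weaker form and consider only steps up to $i^*$. By (4), $|x_j|\lesssim1$ on pairs. Hence their fields are $\tilde O(\alpha)$ and $|F_a|\lesssim N^{23}$, so $|F_a|\le d$.

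**Step 2: relays.** Relay fields are at most $\tau/4$. For $u\ge3\tau$, Lemma 5(b) provides a relay with $Z_j\in[u-2\tau,u-\tau]$, which must be pruned before $i(u)$. Hence $t_{i(u)}\ge u-3\tau$, and the level varies by at most $4|I|$ over any window $I$.

Fix $i\ge1$, put $t=t_i$, and define
$$U_a^\pm=\max_{i'<i}\big(\pm F_a(i')-\sqrt D\,(t-m_{i'})\big).$$
A relay of type $a$ has been pruned exactly when $\omega_j|Z_j-F_a(i')/\sqrt D|\le m_{i'}$ for some $i'<i$. If $t\ge\tau$, the longest of these intervals for $Z_j$ contains all their centres. By (2), their union is then an interval with endpoints $\pm(t+U_a^\pm/\sqrt D)+\tilde O(N^6/D)$.

We have $|U^\pm_a|\le d$. Comparing the union with $[-t,t]$ and using Lemma 5(b) gives
$$X_a=W_a(t)+t\varphi(t)(U_a^+-U_a^-)-P(t)F_a(i)+\tilde O(d^{-4}).$$
The largest error here is $\sqrt{Q\tau}=2d^{-9/2}$. If $t<\tau$, every term is $\tilde O(\sqrt D\tau^2)$, so the formula still holds. With $\chi(t)=2t\varphi(t)-P(t)$, which is bounded and Lipschitz, we rewrite it as
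$$X_a=W_a(t)+\chi(t)F_a(i)+H_a+\tilde O(d^{-4}),\qquad H_a=t\varphi(t)\big(U_a^+-U_a^--2F_a(i)\big).\tag{6}$$

The maxima defining $U_a^\pm$ are attained where $m_{i'}\ge t-\tau/2$, hence in $I(i)$. So $H_a$ is a functional of the path $F_a-F_a(i)$ on $I(i)$. This functional is the same for all types, vanishes at zero, and is 1-Lipschitz in the supremum norm.

**Step 3: drivers.** Define
$$\epsilon_k=J_k-\rho W^k(t_i)-3\rho^2\chi(t_i)x_k,$$
and let $\epsilon^*$ be the maximum of $\|\epsilon\|$ over all cells and steps. By (1) and (6),
$$\epsilon_k=\rho\langle A_{ak}H_a\rangle+\tilde O(d^{-3}).\tag{7}$$
While a pair is inactive, (4) is a fixed linear system for its two entries of $x$. Thus
$$\Delta x_k=c_k\Delta f_\ell+c_k'\Delta J_k,\qquad |c_k|,|c_k'|\le2,\tag{8}$$
and likewise for the sensor.

Fix a short window. The vector of driver entries in a cell changes by $\tilde O(1+\|\Delta J\|)$ in norm. The definition of $\epsilon$ and Lemma 5(c) then give $\|\Delta J\|\lesssim\rho^2+\epsilon^*$. Averaging (8) over pairs and adding the active ones, we obtain
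$$\operatorname{osc}Y_\ell\lesssim1/d+\epsilon^*/\sqrt d,\qquad \operatorname{osc}g_\ell\lesssim N^{-4}\rho+\epsilon^*/N.$$

Split $F_a=F_a'+F_a''$, where $F_a'=g_\ell+\rho\sum_{k\text{ active}}A_{ak}x_k$. By (8) and Cauchy–Schwarz,
$$\operatorname{osc}F_a''\lesssim\rho\Big|\sum_{k\text{ inactive}}A_{ak}c_k\Big|\operatorname{osc}f_\ell+\rho\sqrt d\,(\rho^2+\epsilon^*).$$
The sum has absolute value at most $6d$, and by (1) its root mean square over $a$ is at most $4\sqrt d$. Using $|H_a|\le\operatorname{osc}F_a$ in (7), together with $\rho^2\sqrt d=N^{-14}$, gives
$$\epsilon^*\lesssim\rho^2+\rho\epsilon^*/N+N^{-14}(\rho^2+\epsilon^*).$$
Therefore $\epsilon^*\lesssim\rho^2$. This proves both oscillation bounds in (ii), and also $\langle(\operatorname{osc}F_a'')^2\rangle^{1/2}\lesssim N^{-14}\rho$.

Suppose that pair $k$ is inactive in $I(i)$. Replacing $F_a$ by $F_a'$ in $H_a$ changes (7) by $\tilde O(N^{-14}\rho^2)$. After this replacement, $H_a$ depends on $a$ through at most $S+1$ columns of $A$, none of which is column $k$. The defining property of $A$ gives
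$$|\epsilon_k(i)|\lesssim N^{-48}\le b\qquad\text{if pair $k$ is inactive in }I(i).\tag{9}$$

Let $\pi_\ell(I)$ be the number of pairs in layer $\ell$ that are active in $I$, divided by $dG_\ell$. Averaging (6) over types and cells gives
$$\bar O_\ell=\bar W_\ell(t_i)+\chi(t_i)g_\ell+\tilde O\big(\rho d\,\pi_\ell(I(i))+N^{-4}\rho\big),\tag{10}$$
and hence
$$f_\ell=\theta_\ell N^{-23}\bar W_{\ell-1}(t_i)+\theta_\ell^2N^{-4}\chi(t_i)Y_\ell+\tilde O\big(\theta_\ell\pi_{\ell-1}(I(i))+b\big).\tag{11}$$

**Step 4: active pairs.** Let $\ell\ge1$, and let $\mu_\ell$ be the largest oscillation of $f_\ell$ in a short window. For any window $I=[i(u),i]$, put
$$z_I=|I|+\rho\sqrt{|I|}+\operatorname{osc}_If_\ell+\mu_\ell+b.$$
Consider a pair that is inactive in the predecessor of $I$. Since $t_{i(u)}\ge u-3\tau$, estimate (9) applies at each step of $I$ up to the pair's first pruning in $I$. Over those steps, (8) and Lemma 5(c) give
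$$|\Delta J_k|\lesssim\rho\sqrt{|I|}+b+\rho^2\operatorname{osc}_If_\ell,$$
and both values move by $\tilde O(z_I)$. A member pruned in $I$ has magnitude at most $u+|I|$ at that moment. So the first such member is $\tilde O(z_I)$-exposed at $u$.

A pair that is active in both $I$ and its predecessor has no earlier pruning, since it has only two members. The preceding argument then applies to the predecessor. Lemma 5(e) now gives
$$\pi_\ell(I)\lesssim z_I,\qquad \operatorname{osc}_IY_\ell\lesssim z_I.\tag{12}$$
For the second bound, the pairs active in $I$ or its predecessor form a fraction $\tilde O(z_I)$, and all others move by $\tilde O(z_I)$.

**Step 5: closing the induction.** For short windows, $z_I\lesssim\mu_\ell+b$. Substituting (12) into (11) and absorbing the term $N^{-4}\mu_\ell$ gives
$$\mu_1\lesssim N^{-1}\max\pi_0+b,\qquad \mu_\ell\lesssim\mu_{\ell-1}+b\quad(\ell\ge2).$$
Here $\pi_0\le1/d$, and $\pi_0=0$ while the seed survives. As $L$ is fixed, $\mu_\ell\lesssim Nb$, and $\mu_\ell\lesssim b$ if $i^*\le i_0$. This restores the oscillation bound in (H) and, with Step 4, proves (iii).

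Every active pair in a short window now has a member that is $(N^{-1/2}/d)$-exposed at one of two grid levels. So each cell has at most $S$ active pairs. Finally $|J_k|\lesssim\rho$, and $|f_\ell|\lesssim N^{-4}$ by (11). This restores (H) and completes (i)–(iii).

**Step 6: part (iv).** While the seed survives, its magnitude is $(1+o(1))|Z_{\rm seed}|$ and bounds $m_i$. This gives the claim about $t_{i_0+1}$, so all steps through $i_0+1$ are covered above. The bound on $\bar O_L(i_0)$ follows from (10), using $g_L=0$, $\pi_L(I(i_0))\lesssim b$ and Lemma 5(c).

For $i<i_0$, let $u$ be the largest grid level below $m_i$, and take $I=[i(u),i_0]$. Then $i\in I$ and $|I|\le t_{i_0+1}-m_i+\tau$. Since $N^{-4}\rho=\sqrt b$, (11) and (12) give
$$\operatorname{osc}_If_\ell\lesssim\sqrt{b|I|}+N^{-4}|I|+b.$$
By the AM–GM inequality, $\operatorname{osc}_If_\ell\le|I|/4+\tilde O(b)$, as required. ∎

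## Appendix C: The Avalanche

*Proof of Lemma 4.* Negating $Z$ negates all fields and preserves the pruning order, so assume $Z_{\rm seed}>0$. Put
$$t=t_{i_0+1},\qquad\kappa=\rho t/\sqrt D.$$
Let $i_1$ be the first step after $i_0$ with $m_{i_1}>t-2\kappa$. The level equals $t$ from $i_0+1$ through $i_1$, so Lemma 6 applies. The step $i_1$ exists because some relays have $|Z_j|>2R+1$.

Write $I(i_1)=[i(u),i_1]$. This window contains a step $i^\circ\le i_0$ with $m_{i^\circ}=t$. Every null coordinate surviving to $i_0$ had magnitude at least $t$ at $i^\circ$. Hence $m_i\ge t-\tilde O(\alpha)\gtrsim1$ on $[i_0,i_1]$. From now on, $\Delta$ denotes change since $i_0$.

**The output of a cell.** Let $n^+$ and $n^-$ count the positive and negative relays of a cell pruned since $i_0$. By Lemma 6(ii), $\operatorname{osc}F_a\lesssim\rho$ on $I(i_1)$. Each newly pruned relay therefore has $Z_j$ within $\tilde O(\rho/\sqrt D)$ of $\pm t+F_a(i_0)/\sqrt D$. Lemma 5(b) gives $n^\pm\lesssim\rho\sqrt D$.

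The relays pruned earlier form a fraction $P(t)+\tilde O(d^{-15})$ of each type. By (1), they contribute $-P(t)\Delta g_\ell+\tilde O(d^{-3})$ to the change in output. Thus
$$\Delta O=\frac{t(n^+-n^-)}{\sqrt D}+\tilde O(N^{-4}\rho),\qquad |\Delta O|\lesssim\rho.\tag{13}$$

Call a cell *regular* if:

- no pair is active in $[i(u),i_0]$;
- at most one pair is active in $I(i_1)$;
- the driver of that pair satisfies $-o(t)\le\Delta x_k\le(1+o(1))t$ throughout $[i_0,i_1]$.

A regular cell *fires* if this driver is pruned at a step in $[i_0,i_1)$. In that case $\Delta x_k=(1+o(1))t$ at $i_1$.

In a regular cell, Lemma 6(ii) shows that relay fields vary by $o(\kappa)$ on $[i(u),i_0]$. Afterwards they fall by at most $(1+o(1))\kappa$. A negative relay surviving to $i_0$ therefore keeps magnitude above $t-2\kappa$, so $n^-=0$.

If the cell fires, consider its relays with $A_{ak}=3$ and
$$Z_j-F_a(i_0)/\sqrt D\in[t+\kappa/4,\ t+3\kappa/4].$$
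They survive to $i_0$. Indeed, their magnitudes exceed $t$ on $[i(u),i_0]$, while at earlier steps $m_i\le t-\tau$ and their fields differ from those at $i_0$ by at most $\tau/2$. At $i_1$ they would have magnitude below $t-2\kappa$, so they have been pruned. By Lemma 5(b) there are $\gtrsim\rho\sqrt D$ of them. Hence
$$\Delta O\ge-\tilde O(N^{-4}\rho)\ \text{ in a regular cell},\qquad \Delta O(i_1)\gtrsim\rho\ \text{ if it fires}.\tag{14}$$

**Induction over layers.** We show for $\ell=1,\dots,L$ that
$$\Delta f_\ell\ge-\tilde O(b)\ \text{ on }[i_0,i_1],\qquad \Delta f_\ell(i_1)\gtrsim\alpha^{\ell-1}Nb.\tag{15}$$
The seed's cell is regular and fires, so (14) gives (15) for $\ell=1$. Assume (15) for layer $\ell$.

*Most cells are regular.* Let $\Lambda$ be a sufficiently large power of $\log N$. Discard each cell that has a $\Lambda b$-exposed member at $u$ or $u-4\tau$, or two $\Lambda Nb$-exposed members at $u$. By Lemma 5(e), the discarded fraction is $\tilde O(N^{-2})$.

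Consider a remaining cell. Since $i(u)\le i_0$, Lemma 6(iii) rules out case (B) and any activity in $[i(u),i_0]$. It leaves at most one active pair in $I(i_1)$.

Until that pair's first pruning in the window, (4) shows that a surviving member's value changes by $-\Delta f_\ell$ or $-(1-\alpha)\Delta f_\ell$, up to $\tilde O(b)$. On $[i(u),i_0]$ it moves by $\tilde O(b)$, by Steps 4 and 5 above. By (15), its total increase since $i(u)$ is at most $\tilde O(b)$. If it were pruned with negative value, it would have been $\Lambda b$-exposed at $u$. So the first member pruned is positive, and its entry of $x$ is $(1+o(1))t$ thereafter.

If this member is the driver, the cell is regular. If it is the sensor and the driver was already pruned, then $\Delta x_k=\tilde O(\alpha)$. Otherwise the surviving driver's value falls by $(1+o(1))\alpha t$, so it can be pruned before $i_1$ only if it is positive. The cell is regular in every case.

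*Many cells fire.* Choose $z=\alpha^{\ell-1}Nb/(\log N)^{C}$ with $z\le\Delta f_\ell(i_1)$. Since $\alpha^L\ge N^{-1/2}$, we have $z\ge N^{1/3}b$, and Lemma 5(d) applies with $f=f_\ell(i_0)$. It provides $\gtrsim G_\ell\alpha^\ell/N$ pairs satisfying (5).

Take such a pair. While the sensor survives, the driver has field at most $2\alpha^2$ in absolute value, and so has magnitude above $t$. The sensor's field is therefore exactly $f_\ell$ until the sensor is pruned. By Lemma 6(iv), its magnitude at any step $i\le i_0$ is at least
$$t+z/4-\tfrac12(t-m_i)-\tilde O(b)>m_i,$$
so it survives step $i_0$. At $i_1$ its magnitude would be at most $t-z/2<t-2\kappa$, so it is pruned before $i_1$. The driver's magnitude then falls below $t-\alpha t/4$, and it too is pruned before $i_1$.

A discarded cell contains at most $S$ of these pairs, and any other cell contains at most one. Since $\alpha^\ell/N\ge N^{-3/2}$, a fraction $\gtrsim\alpha^\ell/N$ of the cells are regular and fire. Averaging (13) and (14) gives
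$$\Delta\bar O_\ell\ge-\tilde O(N^{-2}\rho)\ \text{ on }[i_0,i_1],\qquad \Delta\bar O_\ell(i_1)\gtrsim\rho\alpha^\ell/N.$$
For $\ell<L$, dividing by $\rho d$ gives (15) for layer $\ell+1$. For $\ell=L$ we obtain $\Delta\bar O_L(i_1)\gtrsim N^{-37/2}$. Together with Lemma 6(iv), this proves the lemma. ∎
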